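# The Sample Complexity of Learning Dissipative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural state-space models can be made dissipative by construction. This study determines what such a constraint is worth for prediction. Ordinary dissipativity gives no guarantee, even with one state and Lipschitz coefficients. Its incremental form is sufficient by itself. We prove that nonlinear systems with $n$ hidden states and a quadratic incremental storage function can be predicted from one trajectory of length $T$, for every bounded input, with minimax regret $T^{-\Theta(1/n)}$ per step, up to a factor polynomial in $n$. No contraction rate, mixing time, observability condition or bound on the state is assumed. The proof rewrites the system as a lossless linear network closed by a static nonlinearity whose signals are bounded at most times, however large the state becomes. For white-noise input we allow any storage function and show that mean-square error $\varepsilon$, for small $\varepsilon\ge 1/n$, takes $(2n\varepsilon)^{\Theta(1/\varepsilon)}$ samples. This is polynomial in $n$ for each fixed accuracy, and an explicit estimator attains it.

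## 1 Introduction

A dissipative system cannot store more energy than it is supplied with (Willems 1972). This balance is often known before the equations of motion are, which makes it a natural prior for learning from time series. Okamoto and Kojima (2025) showed how to impose it exactly on a neural state-space model. In their experiments the constraint helped when data were scarce and when test inputs differed from training inputs. Their theorems, however, concern the energy balance of the model and not the accuracy of its predictions.

Does dissipativity make a nonlinear system learnable, and from how much data? The answer depends on whether the balance is required of single trajectories or of pairs. For two trajectories $(u,x,y)$ and $(u',x',y')$, the incremental form of the balance is

$$
\underbrace{V(x_{t+1},x'_{t+1})-V(x_t,x'_t)}_{\text{change of incremental storage}}\;\le\;\underbrace{w(u_t-u'_t,\;y_t-y'_t)}_{\text{incremental supply}}. \tag{1}
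$$

Inequality (1) appears too weak for statistics. It allows lossless oscillation and arbitrarily slow forgetting. The state is hidden, and it may grow like $\sqrt T$ during an experiment of length $T$.

In this study, we show that (1) and the state dimension nevertheless control the difficulty of learning. We treat arbitrary inputs, which include out-of-domain and feedback-generated inputs, and we treat white-noise experiments.

For scalar input and output, our contributions are the following.

1. We prove a realization lemma that confines the nonlinearity of the system to a ball whose radius depends on neither the system nor the horizon (Lemma 4).
2. For arbitrary bounded inputs, we place the minimax regret per step between $T^{-1/(n+1)}/20$ and $\mathrm{poly}(n)\,T^{-1/(3n+5)}$ (Theorem 7).
3. For white-noise input, we determine the logarithm of the sample complexity up to an absolute constant factor for all small $\varepsilon\ge1/n$ (Theorem 10).
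4. We show that neither ordinary dissipativity nor marginal stability can replace (1) (Proposition 9).

## 2 Related Work

**Learning Dissipative Models.** Projections enforce stability (Manek and Kolter 2019), input-output stability (Kojima and Okamoto 2022) and dissipativity (Okamoto and Kojima 2025). Recurrent equilibrium networks and their successors enforce (1) with a quadratic storage function (Revay, Wang, and Manchester 2024; Barbara, Wang, and Manchester 2025). These works construct model classes. Our bounds apply to the latter classes at any width and depth.

**Finite-Sample Identification.** Linear systems can be learned without mixing (Simchowitz et al. 2018). Nonlinear guarantees typically use an observed state together with quantitative stability or mixing (Foster, Sarkar, and Rakhlin 2020; Ziemann and Tu 2022; Wang and Tyagi 2026), or a stable parametric model class (Eringis et al. 2023).

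**Online Prediction.** Regret bounds for marginally stable linear systems are known (Hazan, Singh, and Zhang 2017; Ghai et al. 2020; Pai and Zheng 2026). The closest nonlinear result is that of Dogariu, Brahmbhatt, and Hazan (2025). It treats nonexpansive systems with no input and a bounded state, and its bound depends on an observer condition number of the individual system. Their algorithm is efficient, and their class is not contained in ours. Hazan, Shalev-Shwartz, and Srebro (2025) ask which structural properties make systems with hidden state learnable. We answer a time-averaged version of this question for dissipativity. To our knowledge, no earlier bound is uniform over all incrementally dissipative systems of a given order.

**Memory and Network Synthesis.** Finite-window approximation is usually derived from fading memory or contraction (Boyd and Chua 1985; Miller and Hardt 2019). Jaeger (2002) bounds the memory of linear readouts by the state dimension. Lemma 6 is a nonlinear version of the classical rank bound for Hankel matrices. Our estimator is a blockwise form of Wiener's correlation method (Lee and Schetzen 1965). Its analysis follows the low-degree approach of Linial, Mansour, and Nisan (1993); see Hsu et al. (2021) for static Lipschitz functions. Splitting a passive system into lossless and memoryless parts is also classical (Darlington 1939; Hill and Moylan 1980). The new point in Lemma 4 is the uniform bound on the signals between the two parts.

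## 3 Background

We consider systems that start at rest:

$$
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),\qquad x_0=0, \tag{2}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^l$, $f(0,0)=0$ and $h(0,0)=0$. Time runs over $0\le t<T$, with $T\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|y\|^2=\sum_{t<T}|y_t|^2$, and $B^p_r$ for the closed ball of radius $r$ in $\mathbb R^p$. We put $d=n+m$. The letter $C$ denotes absolute constants.

**Definition 1 (Incremental dissipativity).** System (2) is incrementally dissipative if (1) holds for all pairs of states and inputs, for some $V\ge0$ with $V(x,x)=0$. The storage function is quadratic if $V(x,x')$ is a positive definite quadratic form in $x-x'$.

Let $w(u,y)=y^{\mathrm T}Qy+2y^{\mathrm T}Su+u^{\mathrm T}Ru$, with $Q\prec0$ and $R-S^{\mathrm T}Q^{-1}S\succ0$. The change of variables

$$
u\mapsto(R-S^{\mathrm T}Q^{-1}S)^{1/2}u,\qquad y\mapsto(-Q)^{1/2}(y+Q^{-1}Su)
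$$

turns $w$ into $|u|^2-|y|^2$. We use this normalization throughout and study two classes.

- $\mathcal D_n$ consists of the systems with quadratic storage. After a linear change of state, this means that $(f,h)$ is 1-Lipschitz.
- $\mathcal G_n\supset\mathcal D_n$ consists of the systems with locally Lipschitz $f,h$ such that $\|y-y'\|\le\|u-u'\|$ on every horizon. It includes every locally Lipschitz system that satisfies Definition 1, whatever its storage function.

Continuous-time systems are covered by sampling. If the input is held constant and the output is averaged over each period, then the continuous-time form of (1) implies (1), because $w$ is concave in $y$. An example is a mass-spring-damper with velocity output and additional monotone friction.

The following member of $\mathcal D_1$ shows the difficulty:

$$
x_{t+1}=(1-\eta)x_t+\sqrt\eta\,u_t,\qquad y_t=\sqrt\eta\,x_t,\qquad 0<\eta<1 .
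$$

For $\eta=1/T$, a unit step drives the state to order $\sqrt T$, and the past is not forgotten within the experiment. For much smaller $\eta$, the output is negligible during the experiment but later tends to $1$. Hence no model frozen after noisy training is accurate on all longer inputs. A guarantee for arbitrary inputs must let the learner keep observing.

## 4 Method

### 4.1 Learning Framework

In both problems below the learner knows $n$ and $T$, and never sees the state.

**Problem 2 (Arbitrary input).** Let $u_t\in B^m_1$ and $Y_t\in B^l_1$ be arbitrary sequences, and let $H\ge1$ be an integer. The learner predicts $\hat Y_t$ from $u_0,\dots,u_t$ and $Y_0,\dots,Y_{t-H}$. Its regret per step is

$$
\mathrm{Reg}=\frac1T\Big(\|\hat Y-Y\|^2-\inf_{\mathcal D_n}\|y-Y\|^2\Big),
$$

where $y$ is the response of a system in $\mathcal D_n$ to $u$.

If $Y$ is itself such a response, $\mathrm{Reg}$ is the mean squared error of $H$-step prediction.

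**Problem 3 (White-noise input).** The learner observes one trajectory $(u_t,Y_t)$ with $Y_t=y_t+\sigma\nu_t$, where all $u_t$ and $\nu_t$ are independent standard Gaussian vectors. It returns a causal model $\hat F$. For an independent copy $u'$ of the input, with true response $y'$, its simulation error is

$$
\mathrm{Risk}=\frac1T\,\mathrm E\|\hat F(u')-y'\|^2 .
$$

### 4.2 Lossless Realization with Bounded Ports

Tabulating $(f,h)$ directly does not solve Problem 2. A unit grid on $B^n_{\sqrt T}$ has order $T^{n/2}$ points, which is no fewer than the number of samples once $n\ge2$. The next lemma moves the large part of the state into a linear system.

**Lemma 4 (Bounded ports).** Consider a system in $\mathcal D_n$, an input with $|u_t|\le1$, and $0<\delta<1$. There exist an orthogonal matrix $U\in\mathbb R^{2n\times2n}$, a vector $c\in B^{2n}_{2\sqrt T}$ and signals $a_t,b_t\in\mathbb R^n$ such that, for all $s,t$,

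$$
(x_{t+1},a_t)=U(x_t,b_t)+c, \tag{3}
$$

$$
|b_s-b_t|^2+|y_s-y_t|^2\le|a_s-a_t|^2+|u_s-u_t|^2 . \tag{4}
$$

Moreover, $|(a_t,b_t)|\le32n^2/\delta$ outside a set $E$ of at most $\delta T$ times.

*Proof.* See Appendix B.

Equation (3) is a lossless network with $O(n^2)$ parameters. By (4), it is closed by a static 1-Lipschitz map $(a,u)\mapsto(b,y)$, which needs to be known only on a fixed ball. This gives a short description of every trajectory. Put

$$
\theta=T^{-1/(3d+2)},
$$

and let $\bar y_t$ be the projection of $y_t$ onto $B^l_1$.

**Theorem 5 (Finite cover).** There is a finite set $\mathcal E$ of causal maps with outputs in $B^l_1$ such that

$$
\log|\mathcal E|\le C(d^3+l)\,\theta^2\,T\log T
$$

and the following holds. For every system in $\mathcal D_n$ and every input with $|u_t|\le1$, some $e\in\mathcal E$ satisfies $\|e(u)-\bar y\|\le10d\theta\sqrt T$.

*Proof.* See Appendix C.

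### 4.3 Memory Bound and Correlation Estimator

Problem 3 rests on a second property, which needs no storage function.

**Lemma 6 (Memory bound).** For every system in $\mathcal G_n$ and almost every input,

$$
\sum_{s\le t}\Big\|\frac{\partial y_t}{\partial u_s}\Big\|_F^2\le mT,\qquad
\sum_{s\le t}(t-s)\Big\|\frac{\partial y_t}{\partial u_s}\Big\|_F^2\le nT .
$$

*Proof.* See Appendix F.

The delay line $y_t=u_{t-n}$ shows that the constant $n$ is optimal.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials in variables $\xi_0,\xi_1,\ldots\in\mathbb R^m$, and let $|\alpha_j|$ be the degree of $\psi_\alpha$ in $\xi_j$. For an integer $1\le k\le T$, put

$$
\mathcal A_k=\Big\{\alpha:\ \sum_j|\alpha_j|\le k,\ \ \sum_j j|\alpha_j|\le kn/m\Big\}.
$$

Let $\psi_{t,\alpha}(u)=\psi_\alpha(u_t,u_{t-1},\dots)$, or $0$ if this involves a negative time. Divide the horizon into $k$ intervals $I$ of length $\lfloor T/k\rfloor$ or $\lceil T/k\rceil$. The estimator is

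$$
\hat c_{I,\alpha}=\frac1{|I|}\sum_{t\in I}Y_t\,\psi_{t,\alpha}(u),\qquad
\hat F(u')_t=\sum_{\alpha\in\mathcal A_k}\hat c_{I,\alpha}\,\psi_{t,\alpha}(u')\quad(t\in I). \tag{5}
$$

## 5 Result

### 5.1 Arbitrary Inputs

**Theorem 7 (Prediction for every input).**

(a) There is a deterministic learner such that, for all sequences in Problem 2,

$$
\mathrm{Reg}\le40d\,\theta+C(d^3+l)\,H\,\theta^2\log T .
$$

(b) If $T\ge2n$, then every learner has $\mathrm E\,\mathrm{Reg}\ge T^{-1/(n+1)}/20$ on some sequence.

*Proof.* See Appendices D and E.

For $m=l=H=1$, part (a) gives $\mathrm{Reg}\le Cn^4\,T^{-1/(3n+5)}$, since $\theta\log T\le3d+2$. The exponent therefore has the optimal order in $n$. The regret still tends to zero when the prediction range $H$ grows like $1/\theta$.

The cover also applies to training by simulation error. An incrementally dissipative model of fixed order cannot overfit a long record, however large its networks are.

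**Corollary 8 (Least squares).** Fix an input with $|u_t|\le1$ and a system in $\mathcal D_n$ with $|y_t|\le1$. Let $Y=y+\sigma\nu$, with $\nu$ standard Gaussian. Let $\hat y$ be the response of any data-dependent system in $\mathcal D_n$ such that $|\hat y_t|\le1$ and $\|\hat y-Y\|\le\|y-Y\|$. Then

$$
\frac1T\,\mathrm E\|\hat y-y\|^2\le C\sigma\theta\sqrt{l\,d^3\log T}.
$$

*Proof.* See Appendix D.

Two natural weakenings of the hypothesis destroy learnability.

**Proposition 9 (Weaker priors).** Let $n=m=l=1$, and replace $\mathcal D_n$ in Problem 2 by either of the following classes.

(a) Systems $x_{t+1}=g(x_t)u_t$, $y_t=j(x_t)u_t$ with 4-Lipschitz $g,j$ that are dissipative in the ordinary sense: $x_{t+1}^2-x_t^2\le u_t^2-y_t^2$.

(b) Systems $x_{t+1}=x_t+u_t$, $y_t=h(x_t)$ with 1-Lipschitz $h$.

Then for every $T\ge2$, every learner has $\mathrm E\,\mathrm{Reg}\ge1/8$ on the noise-free step response of some system in the class.

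*Proof.* See Appendix E.

### 5.2 White-Noise Inputs

By Theorem 7(b), a small fixed accuracy on all inputs requires exponentially many samples in $n$. White noise removes this dependence.

**Theorem 10 (Identification from white noise).**

(a) For every system in $\mathcal G_n$, estimator (5) satisfies

$$
\mathrm{Risk}\le\frac{3m}{k}+\frac{(1+\sigma^2)(m+l)}{T}\Big(C\Big(1+\frac dk\Big)\Big)^k .
$$

It uses at most $lT\,(C(1+d/k))^k$ arithmetic operations.

(b) Let $m=l=1$, $k\ge3$ and $n\ge n_0$, where $n_0$ is an absolute constant. If $n\le T\le\frac{\sigma^2}4\big(\frac n{7k}\big)^k$, then every estimator has $\mathrm{Risk}\ge2^{-15}/k$ on some system in $\mathcal D_n$.

(c) Let $m=l=\sigma=1$. For either $\mathcal D_n$ or $\mathcal G_n$, let $T^*(n,\varepsilon)$ be the least horizon from which the minimax risk stays at most $\varepsilon$. There is an absolute constant $\varepsilon_0>0$ such that

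$$
\log T^*(n,\varepsilon)=\Theta\Big(\frac{\log(2n\varepsilon)}{\varepsilon}\Big)\qquad\text{uniformly for }\ \frac1n\le\varepsilon\le\varepsilon_0 .
$$

*Proof.* See Appendices F and G.

The polynomial model (5) need not be dissipative. It can be replaced by a nearly closest member of the class in the mean-square distance of Problem 3. By the triangle inequality this multiplies the risk by at most $4$, up to an arbitrarily small additive term.

## 6 Conclusion

Incremental dissipativity and a finite state dimension suffice for learning a nonlinear system from one input-output trajectory, while ordinary dissipativity does not. For arbitrary inputs the minimax rate is a power of $T$ with exponent of order $1/n$. For white noise the sample complexity is polynomial in $n$ at each fixed accuracy.

Several limitations remain. The guarantees are time averages. The two exponents in Theorem 7 differ by a factor of about three. Neither its learner nor the replacement step after Theorem 10 is computationally efficient. We do not know whether Theorem 7(a) extends to $\mathcal G_n$. Systems that are dissipative but not incrementally dissipative, such as a pendulum over its full range of motion, require additional prior knowledge.

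## Appendix A: Standard Tools

We use the theorems of Brouwer and Rademacher, together with the following facts.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Nets.** A $\tau$-separated subset of a ball of radius $r$ in a $p$-dimensional normed space has at most $(1+2r/\tau)^p$ points. A $\tau$-net of a set means a maximal $\tau$-separated subset of it.
- **Exponential weights** (Cesa-Bianchi and Lugosi 2006, §3.3). Suppose the outcomes and the predictions of $N$ experts lie in $B^l_1$. The exponentially weighted average with rate $1/8$ has total squared error at most that of the best expert plus $8\log N$.

For a standard Gaussian vector we use the following (Boucheron, Lugosi, and Massart 2013; Janson 1997).

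- **Poincaré inequality.** $\mathrm{Var}\,F\le\mathrm E|\nabla F|^2$.
- **Concentration.** If $F$ is 1-Lipschitz, then $\Pr(F-\mathrm EF>r)\le e^{-r^2/2}$, and hence $\|F-\mathrm EF\|_{L^4}\le2$.
- **Hypercontractivity.** If $F$ is a polynomial of degree at most $k$ and $p\ge2$, then $\|F\|_{L^p}\le(p-1)^{k/2}\|F\|_{L^2}$.
- **Relative entropy.** A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian.

## Appendix B: Proof of the Bounded Port Realization

Comparison with the zero trajectory gives $|x_t|^2\le t$. Put $z_t=(x_t,x_{t+1})$, $J=\mathrm{diag}(I_n,-I_n)$ and

$$
M(s,t)=(z_s-z_t)^{\mathrm T}J(z_s-z_t)=|x_s-x_t|^2-|x_{s+1}-x_{t+1}|^2 .
$$

The system is time-invariant, so (1) applies to two different times of one trajectory:

$$
M(s,t)\ge|y_s-y_t|^2-|u_s-u_t|^2\ge-4 . \tag{6}
$$

**Step 1: $M$ is bounded on average.** Let $\mu=T^{-1}\sum_{t<T}x_{t+1}$. The mean squared distance between points of a finite family is twice their mean squared distance to the centroid, and the centroid minimizes the latter quantity. Hence

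$$
\frac1{T^2}\sum_{s,t}M(s,t)\le\frac2T\sum_{t<T}\big(|x_t-\mu|^2-|x_{t+1}-\mu|^2\big)\le\frac{2|\mu|^2}T\le2 .
$$

By (6), $|M|\le M+8$. Thus the average of $|M|$ is at most $10$.

**Step 2: $M$ is bounded on most times.** The symmetric matrix $M$ has rank at most $2n+2\le4n$. Give its column space the norm $\|\varphi\|_1=T^{-1}\sum_t|\varphi(t)|$. Take an Auerbach basis $\varphi_i$ and put $\rho=\sum_i|\varphi_i|$. Then $\|\rho\|_1\le4n$, and $|\varphi(t)|\le\rho(t)\|\varphi\|_1$ for every $\varphi$ in the column space.

Applying this bound in each variable gives $|M(s,t)|\le10\rho(s)\rho(t)$. Let $E=\{t:\rho(t)>4n/\delta\}$. Then $|E|\le\delta T$, and $|M(s,t)|\le160n^2/\delta^2$ for $s,t\notin E$.

Fix $t_0\notin E$ and put $\zeta_t=z_t-z_{t_0}$. Since $2\zeta_s^{\mathrm T}J\zeta_t=M(s,t_0)+M(t,t_0)-M(s,t)$,

$$
|\zeta_s^{\mathrm T}J\zeta_t|\le240n^2/\delta^2\qquad(s,t\notin E). \tag{7}
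$$

**Step 3: A map preserving $J$ makes these vectors short.** Among the $\zeta_t$ with $t\notin E$, choose a basis $\zeta^1,\dots,\zeta^p$ of their span with maximal volume. Here $p\le2n$. By Cramer's rule, each such $\zeta_t$ has coordinates in $[-1,1]$ in this basis.

For $\kappa>0$ put $\Gamma=\sum_i\zeta^i(\zeta^i)^{\mathrm T}+\kappa I$. Cauchy–Schwarz gives $\zeta_t\zeta_t^{\mathrm T}\preceq2n\Gamma$ for $t\notin E$. As $\kappa\to0$,

$$
\mathrm{tr}\big((J\Gamma)^2\big)\to\sum_{i,j}\big((\zeta^i)^{\mathrm T}J\zeta^j\big)^2 .
$$

By (7) we can therefore fix $\kappa$ with $\mathrm{tr}((J\Gamma)^2)\le(500n^3/\delta^2)^2$.

The symmetric matrix $\Gamma^{1/2}J\Gamma^{1/2}$ has signature $(n,n)$. It equals $O^{\mathrm T}JDO$ for an orthogonal $O$ and a positive diagonal $D$. Put $\Lambda=D^{1/2}O\Gamma^{-1/2}$. Then

$$
\Lambda^{\mathrm T}J\Lambda=J,\qquad\Lambda\Gamma\Lambda^{\mathrm T}=D,\qquad\mathrm{tr}(D^2)=\mathrm{tr}\big((J\Gamma)^2\big).
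$$

Define $(a_t,b_t)=\Lambda\zeta_t$ for all $t$. For $t\notin E$,

$$
|(a_t,b_t)|^2\le2n\|D\|\le1000n^4/\delta^2\le(32n^2/\delta)^2 .
$$

**Step 4: The network.** Since $\Lambda$ preserves $J$, we have $|a_s-a_t|^2-|b_s-b_t|^2=M(s,t)$. So (6) gives (4).

On the $2n$-dimensional subspace $\{(x,x^+,a,b):\Lambda(x,x^+)=(a,b)\}$ we have

$$
|x|^2+|b|^2=|x^+|^2+|a|^2 .
$$

The projection of this subspace to $(x,b)$ is thus injective, hence bijective. The subspace is therefore the graph of an orthogonal map $(x^+,a)=U(x,b)$. This gives (3) with $c=(x_{t_0+1},0)-U(x_{t_0},0)$, and $|c|\le2\sqrt T$. ∎

## Appendix C: Proof of the Finite Cover

Put $\delta=25d^2\theta^2$. If $\delta\ge1$, the zero map suffices. Otherwise $T\ge d$ and $\delta\ge1/T$. Put

$$
L=32n^2/\delta,\qquad A=3(\sqrt T+L),\qquad\tau=\delta/(4A^2),\qquad\mathcal K=B^n_L\times B^l_1 .
$$

The logarithms of $L$, $A$ and $1/\tau$ are at most $C\log T$. Divide each side of $[-L,L]^d$ into $\lceil L\sqrt{d/\delta}\rceil$ equal parts. The cells have side at most $2\sqrt{\delta/d}$. The number of grid nodes is at most

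$$
\big(96\,d^{5/2}\delta^{-3/2}\big)^d\le\theta^{-3d}=\theta^2T .
$$

**The maps.** An element of $\mathcal E$ is specified by three items:

1. a matrix $\hat U$ in a $\tau$-net of the orthogonal group in operator norm, and a vector $\hat c$ in a $\tau$-net of $B^{2n}_{2\sqrt T}$;
2. a table that assigns to each node a point in a $\tau$-net of $\mathcal K$;
3. a list of at most $\delta T$ times, each with a point in a 1-net of $B^n_{\sqrt T}$.

Consequently

$$
\log|\mathcal E|\le C\big(n^2+(n+l)\theta^2T+n\delta T\big)\log T\le C(d^3+l)\theta^2T\log T .
$$

Let $\hat G:\mathbb R^d\to\mathcal K$ be projection onto the cube followed by multilinear interpolation of the table. The map $e$ starts from $\hat x_0=0$. At a listed time $t$ it outputs $0$ and sets $\hat x_{t+1}$ to the listed point. At any other time it solves

$$
(x^+,a)=\hat U(\hat x_t,b)+\hat c,\qquad(b,e_t)=\hat G(a,u_t). \tag{8}
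$$

These equations define a continuous self-map of $B^n_L$ in the variable $b$, so Brouwer's theorem gives a solution. We take the lexicographically least $b$. The map outputs $e_t$, and $\hat x_{t+1}$ is the projection of $x^+$ onto $B^n_{\sqrt T}$. It is causal in $u$.

**Choice of the approximating map.** Given a system and an input, apply Lemma 4. By (4), Kirszbraun's theorem and projection onto $\mathcal K$, there is a 1-Lipschitz $G:\mathbb R^d\to\mathcal K$ with $G(a_t,u_t)=(b_t,\bar y_t)$ for $t\notin E$. Choose $\hat U$, $\hat c$ and the table within $\tau$ of $U$, $c$ and the node values of $G$. List each $t\in E$ with a point within distance $1$ of $x_{t+1}$.

**Error in the nonlinear part.** Let $t\notin E$. The point $\xi^*=(a_t,u_t)$ lies in the cube. Let $\xi=\sum_i\lambda_i\xi_i$ be the projection of $(a,u_t)$ onto the cube, written with its interpolation weights and nodes. Each coordinate of the $\xi_i$ has variance at most $\delta/d$ under these weights. Hence

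$$
\sum_i\lambda_i|\xi_i-\xi^*|^2=|\xi-\xi^*|^2+\sum_i\lambda_i|\xi_i-\xi|^2\le|a-a_t|^2+\delta .
$$

Rounding a table entry changes its squared distance to $G(\xi^*)$ by at most $2\tau\,\mathrm{diam}\,\mathcal K\le\tau A^2$. Convexity of the squared norm now gives

$$
|b-b_t|^2+|e_t-\bar y_t|^2\le|a-a_t|^2+\delta+\tau A^2 . \tag{9}
$$

**Error in the linear part.** By (3), $|\hat U(x_t,b_t)+\hat c-(x_{t+1},a_t)|\le\tau A$. Also $|(\hat x_t-x_t,b-b_t)|\le A$. Since $\hat U$ is orthogonal,

$$
|x^+-x_{t+1}|^2+|a-a_t|^2\le|\hat x_t-x_t|^2+|b-b_t|^2+3\tau A^2 . \tag{10}
$$

The port errors cancel when (9) and (10) are added:

$$
|\hat x_{t+1}-x_{t+1}|^2+|e_t-\bar y_t|^2\le|\hat x_t-x_t|^2+2\delta .
$$

For $t\in E$, the left side is at most $2$. Summing over all times gives $\|e(u)-\bar y\|^2\le4\delta T=100d^2\theta^2T$. ∎

## Appendix D: Upper Bounds for Arbitrary Inputs

**Theorem 7(a).** Use the maps in $\mathcal E$ as experts. They need no observed outputs, so we can run one copy of exponential weights on each residue class of times modulo $H$. The total error exceeds that of any $e\in\mathcal E$ by at most $8H\log|\mathcal E|$.

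Given a system in $\mathcal D_n$, take $e$ from Theorem 5. Then $\|\bar y-Y\|\le\|y-Y\|$, and

$$
\|e(u)-Y\|^2-\|\bar y-Y\|^2\le4\sum_t|e_t-\bar y_t|\le40d\theta T .
$$

Adding the two bounds proves the claim. ∎

**Corollary 8.** The hypothesis gives $\|\hat y-y\|^2\le2\sigma\langle\nu,\hat y-y\rangle$. By Theorem 5,

$$
\langle\nu,\hat y-y\rangle\le\max_{e\in\mathcal E}\langle\nu,e(u)-y\rangle+10d\theta\sqrt T\,\|\nu\| .
$$

Each variable in the maximum is a centered Gaussian with variance at most $4T$. The right side therefore has mean at most $\sqrt{8T\log|\mathcal E|}+10d\theta T\sqrt l$. The bound on $\log|\mathcal E|$ completes the proof. ∎

## Appendix E: Lower Bounds for Arbitrary Inputs

The lower bounds in Theorems 7 and 10 share one construction.

**Lemma 11 (Averaged block filter).** Let $P:\mathbb R^N\to\mathbb R^W$ be $\sqrt{W/N}$-Lipschitz with $P(0)=0$. For a scalar input, extended by zero to negative times, put $v_t=(u_{t-N+1},\dots,u_t)$. Then

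$$
y_t=\frac1W\sum_{j=1}^WP_j(v_{t+1-j}) \tag{11}
$$

is the response of a system in $\mathcal D_n$ for every $n\ge N+W-2$.

*Proof.* The state consists of $u_{t-1},\dots,u_{t-N+1}$ and accumulators $z_{t,1},\dots,z_{t,W-1}$. With the convention $z_{t,W}=0$, set

$$
z_{t+1,j-1}=z_{t,j}+P_j(v_t)/W\quad(1\le j\le W),\qquad y_t=z_{t+1,0}.
$$

This realizes (11). Write $\Delta$ for the difference between two copies of the system, and take

$$
V=\sum_{j=1}^{N-1}\frac{N-j}N|\Delta u_{t-j}|^2+\sum_{j=1}^{W-1}\frac W{W-j}|\Delta z_{t,j}|^2 .
$$

In one step the first sum changes by exactly $|\Delta u_t|^2-|\Delta v_t|^2/N$. By Cauchy–Schwarz,

$$
\frac W{W-j+1}|\Delta z_{t+1,j-1}|^2\le\frac W{W-j}|\Delta z_{t,j}|^2+\frac{|\Delta P_j|^2}W ,
$$

where the first term on the right is absent for $j=W$. Summing over $j$, the second sum increases by at most $|\Delta v_t|^2/N-|\Delta y_t|^2$. This proves (1). Unused states are set to zero. ∎

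**Theorem 7(b).** It suffices to treat $m=l=H=1$. Put $N=n+1$ and $r=T^{-1/N}/5$. Draw the $u_t$ independently and uniformly from $[-1,1]$. Call a time $t\ge n$ *fresh* if $|v_t-v_s|>r\sqrt N$ for all $-1\le s<t$. Note that $v_{-1}=0$.

Condition on the inputs before time $t-n$. Then $v_t-v_s$ is an affine image of $v_t$ under a triangular matrix with unit diagonal, so its density is at most $2^{-N}$. A ball of radius $r\sqrt N$ has volume at most $(\sqrt{2\pi e}\,r)^N$. Hence $t$ fails to be fresh with probability at most

$$
T\big(\sqrt{2\pi e}\,r/2\big)^N=\big(\sqrt{2\pi e}/10\big)^N\le1/4 .
$$

Fix an input with $F\ge\frac34(T-n)\ge3T/8$ fresh times.

Let $Y_t$ be independent random signs at fresh times and $0$ at other times. Set $P(0)=0$, and $P(v_t)=rY_t/2$ at fresh times. This function is $N^{-1/2}$-Lipschitz. Extend it and clip it to $[-r/2,r/2]$. Lemma 11 with $W=1$ gives a system in $\mathcal D_n$ with total error at most

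$$
F(1-r/2)^2+(T-F)r^2/4=F-rF+Tr^2/4 .
$$

Every learner has expected total error at least $F$. Thus $\mathrm E\,\mathrm{Reg}\ge r(3/8-r/4)\ge r/4$ for some choice of signs. ∎

**Proposition 9.** We show that with $u\equiv1$ each class produces $y_t=s_t/2$ for $1\le t<T$, for any signs $s_t$. Random signs then give $\mathrm E\,\mathrm{Reg}\ge(T-1)/(4T)\ge1/8$.

For (a), let $j(x)$ be $2x$ clipped to $[-\frac12,\frac12]$. Let $g(x)=\min(4|x|-\frac32,\frac12)$ for $|x|\ge\frac14$. Put $g(0)=\beta\in[-\frac12,\frac12]$ and interpolate linearly on the two remaining intervals. Both functions are 4-Lipschitz, and $x_{t+1}^2+y_t^2\le u_t^2/2$.

The map $g$ sends each interval $\pm[\frac14,\frac12]$ onto $[-\frac12,\frac12]$. Taking preimages backward in time, we find $\beta=x_1$ such that $x_t\in s_t[\frac14,\frac12]$ for $1\le t<T$. Then $y_t=s_t/2$.

For (b), interpolate $h(0)=0$ and $h(t)=s_t/2$ linearly. ∎

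## Appendix F: Upper Bound for White Noise

**Lemma 6.** The map $u\mapsto y$ is 1-Lipschitz and each map $u\mapsto x_r$ is locally Lipschitz. All of them are therefore differentiable at almost every input. The Jacobian of $y$ has operator norm at most $1$ and has $mT$ columns, which gives the first inequality.

Fix a time $r$ and consider the block $(\partial y_t/\partial u_s)_{s<r\le t}$. The outputs in this block depend on the inputs before time $r$ only through $x_r$, and the dependence on $x_r$ is locally Lipschitz. The block thus vanishes on the kernel of the Jacobian of $x_r$, so its rank is at most $n$. Its operator norm is at most $1$, so its squared Frobenius norm is at most $n$. Summing over $r$ counts each pair $(s,t)$ exactly $t-s$ times. ∎

**Theorem 10(a).** Write $y_t=F_t(u_t,u_{t-1},\dots)$ and $F_t=\sum_\alpha c_{t,\alpha}\psi_\alpha$. Then $c_{t,\alpha}=\mathrm E[Y_t\psi_{t,\alpha}(u)]$. Let $\bar c_{I,\alpha}$ be the average of $c_{t,\alpha}$ over $t\in I$, so that $\bar c_{I,\alpha}=\mathrm E\hat c_{I,\alpha}$. Orthonormality gives

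$$
T\cdot\mathrm{Risk}\le\sum_t\sum_{\alpha\notin\mathcal A_k}|c_{t,\alpha}|^2
+\sum_I\sum_{t\in I}\sum_\alpha|c_{t,\alpha}-\bar c_{I,\alpha}|^2
+\sum_{\alpha\in\mathcal A_k}\sum_I|I|\,\mathrm E|\hat c_{I,\alpha}-\bar c_{I,\alpha}|^2 . \tag{12}
$$

*Truncation.* We have $\mathrm E\|\partial y_t/\partial u_{t-j}\|_F^2=\sum_\alpha|\alpha_j||c_{t,\alpha}|^2$. By Lemma 6, each of the two conditions defining $\mathcal A_k$ discards a total of at most $mT/k$. The first term of (12) is at most $2mT/k$.

*Time variation.* Replace the first $s$ inputs by zero. The system stays at rest until time $s$, so its output at time $t+s$ becomes $F_t(u_{t+s},u_{t+s-1},\dots)$. The gain bound gives

$$
\sum_t\|F_{t+s}-F_t\|_{L^2}^2\le ms .
$$

With $b=\lfloor T/k\rfloor$, the second term of (12) equals

$$
\sum_I\frac1{|I|}\sum_{\substack{t,t'\in I\\ t<t'}}\|F_{t'}-F_t\|_{L^2}^2\le\frac1b\sum_{s=1}^bms\le\frac{mT}k .
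$$

*Variance.* Fix $I$, $\alpha\in\mathcal A_k$ and an output coordinate $i$. Put $Z=\sum_{t\in I}y_{t,i}\psi_{t,\alpha}$. The Jacobian of $y$ has norm at most $1$, and each scalar input occurs in at most $k$ of the functions $\psi_{t,\alpha}$. Therefore

$$
|\nabla Z|^2\le2\sum_{t\in I}\psi_{t,\alpha}^2+2k\sum_{t\in I}y_{t,i}^2|\nabla\psi_{t,\alpha}|^2 .
$$

Cauchy–Schwarz and hypercontractivity give $\mathrm E[y_{t,i}^2|\nabla\psi_{t,\alpha}|^2]\le k3^k\|y_{t,i}\|_{L^4}^2$. Concentration gives $\|y_{t,i}\|_{L^4}^2\le2(\mathrm Ey_{t,i})^2+8$. By the Poincaré inequality,

$$
\mathrm{Var}\,Z\le2|I|+2k^23^k\sum_{t\in I}\big(2(\mathrm Ey_{t,i})^2+8\big).
$$

The measurement noise adds at most $\sigma^2|I|$. Also $\sum_t|\mathrm Ey_t|^2\le\mathrm E\|u\|^2=mT$ and $|I|\ge T/(2k)$. Hence each $\alpha$ contributes to the third term of (12) at most

$$
kl(\sigma^2+2)+2k^33^k(4m+8l)\le C^k(1+\sigma^2)(m+l).
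$$

*Counting.* Give coordinate $i$ at lag $j$ the label $mj+i$, where $1\le i\le m$. Encode $\alpha\in\mathcal A_k$ by its labels with multiplicity, padded with zeros: $0\le p_1\le\dots\le p_k$. Then $\sum_rp_r\le kd$. The numbers $p_r+r$ are distinct positive integers with sum at most $k(d+k)$. It follows that

$$
|\mathcal A_k|\le\frac1{k!}\binom{k(d+k)}k\le\big(e^2(1+d/k)\big)^k .
$$

This proves the risk bound. Formula (5) takes $O(klT|\mathcal A_k|)$ operations, which gives the stated operation count. ∎

## Appendix G: Lower Bound for White Noise

Let $k\ge3$ and $N=2W-1$. Let $g$ be a standard Gaussian tensor in $(\mathbb R^W)^{\otimes2k}$. For $\xi\in\mathbb R^W\setminus\{0\}$ put

$$
\hat\xi=\xi/|\xi|,\qquad\phi_g(\xi)=\langle g,\hat\xi^{\otimes2k}\rangle .
$$

For each $\xi$, the value $\phi_g(\xi)$ is standard normal. For $v\in\mathbb R^N$ let $v^i=(v_i,\dots,v_{i+W-1})$, and put $P_g(v)=(\phi_g(v^i))_{i=1}^W$.

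With $P=P_g$, all terms of (11) coincide once the windows are filled. The map $P_g$ is not globally Lipschitz, so we first correct it.

**Lemma 12 (Lipschitz correction).** Suppose $W$ exceeds an absolute constant. There are $8\sqrt{32k}$-Lipschitz maps $\tilde P_g$, measurable in $g$, such that $\tilde P_g(0)=0$ and

$$
\mathrm E|\tilde P_g(v)-P_g(v)|^2\le W/16 ,
$$

where $v$ is standard Gaussian and independent of $g$.

*Proof.* All $o(1)$ terms refer to $W\to\infty$ and are uniform in $k$.

*Typical inputs.* Let $\Omega$ be the set of $v$ such that $W/4\le|v^i|^2\le4W$ for all $i$, and $|\langle\hat v^i,\hat v^j\rangle|\le W^{-1/3}$ for all $i\ne j$. The variables $|v^i|^2-W$ and $\langle v^i,v^j\rangle$, $i\ne j$, are centered quadratic polynomials with variance at most $2W$. By hypercontractivity with $p=18$, each exceeds $W^{2/3}/4$ in absolute value with probability $O(W^{-3})$. A union bound gives $\Pr(v\notin\Omega)=o(1)$.

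*Covariances.* Fix $v,v'\in\Omega$. Put $\beta_i=(\hat v^i)^{\otimes k}$, and define $\beta_i'$ in the same way from $v'$. Since $k\ge3$, we have $\sum_j|\langle\beta_i,\beta_j\rangle|\le2$. Thus for any unit vector $z$ and any tensors $\omega_i$,

$$
\Big|\sum_iz_i\,\beta_i\otimes\omega_i\Big|^2\le2\max_i|\omega_i|^2 , \tag{13}
$$

and likewise for $\beta'_i$. In particular $\mathrm{Cov}\,P_g(v)\preceq2I$.

Next use the identity

$$
\beta_i\otimes\beta_i-\beta_i'\otimes\beta_i'=\beta_i\otimes(\beta_i-\beta_i')+(\beta_i-\beta_i')\otimes\beta_i'.
$$

The inequality $1-s^k\le k(1-s)$ on $[-1,1]$ and the lower bound on the window norms give $|\beta_i-\beta'_i|^2\le4k|v-v'|^2/W$. Define the metric $\varrho(v,v')=\sqrt{32k}\,|v-v'|$. Then (13) yields

$$
\mathrm{Cov}\big(P_g(v)-P_g(v')\big)\preceq\frac{\varrho(v,v')^2}W\,I . \tag{14}
$$

*Good net points.* Take a $\sqrt W/50$-net of $\Omega$ in the metric $\varrho$. Call a net point $v$ *good* if $|P_g(v)|\le2\sqrt W$ and

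$$
|P_g(v)-P_g(v')|\le8\varrho(v,v')
$$

for all net points $v'$ with $\varrho(v,v')\le\sqrt W$. There are at most $101^N\le e^{10W}$ such points $v'$. By concentration and the covariance bounds, a given net point is not good with probability at most

$$
e^{-(\sqrt2-1)^2W/2}+e^{10W}e^{-49W/2}=o(1).
$$

On the good points, $P_g$ is 8-Lipschitz for $\varrho$. For pairs farther apart than $\sqrt W$, this follows from the bound on $|P_g|$. The same bound lets us adjoin the origin with value $0$, since $\varrho(v,0)\ge\sqrt W$ on $\Omega$. Extend by Kirszbraun's theorem and project onto $B^W_{2\sqrt W}$.

*The error.* For $v\in\Omega$ let $\pi(v)$ be a nearest net point. If $\pi(v)$ is good, the error at $v$ is at most

$$
8\sqrt W/50+|P_g(\pi(v))-P_g(v)| .
$$

By (14), this has root mean square at most $9\sqrt W/50$. The remaining event has probability $o(1)$. On it the error is at most $2\sqrt W+|P_g(v)|$, whose fourth moment is $O(W^2)$. So the $L^2$ distance from $P_g$ to the set of admissible Lipschitz maps has root mean square at most $(0.18+o(1))\sqrt W$.

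Finally, fix an $L^2$-dense sequence of admissible maps. Let $\tilde P_g$ be the first one whose distance to $P_g$ is within $0.01\sqrt W$ of the infimum. This choice is measurable, and $0.19<1/4$. ∎

**Theorem 10(b).** Take $W=\lfloor n/6\rfloor\ge n/7$ and $\kappa=1/(64\sqrt k)$. The map $\kappa\tilde P_g$ has Lipschitz constant at most $1/\sqrt2\le\sqrt{W/N}$. Lemma 11 therefore gives a random system in $\mathcal D_n$.

For $t\ge3W$, put $\xi=(u'_{t-N+1},\dots,u'_{t-N+W})$. The $j$th window of the $j$th block in (11) is $\xi$ for every $j$. By convexity and Lemma 12,

$$
\mathrm E|y'_t-\kappa\phi_g(\xi)|^2\le\kappa^2/16 . \tag{15}
$$

We now show that the data reveal little about $\phi_g$. Comparing the law of $Y$ with pure noise bounds the mutual information:

$$
I(g;u,Y)\le\frac{\mathrm E\|y\|^2}{2\sigma^2}\le\frac T{2\sigma^2}.
$$

This information is also the mean relative entropy of the posterior of $g$ with respect to its prior. Hence $\bar g=\mathrm E[g\mid u,Y]$ satisfies $\mathrm E|\bar g|^2\le T/\sigma^2$.

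The squared norm of the linear map $g\mapsto\phi_g\in L^2$ is the norm of the integral operator with kernel $\langle\hat\xi,\hat\xi'\rangle^{2k}$. This kernel is nonnegative, and each of its row integrals equals

$$
\lambda=\frac{1\cdot3\cdots(2k-1)}{W(W+2)\cdots(W+2k-2)}\le\Big(\frac kW\Big)^k\le\Big(\frac{7k}n\Big)^k .
$$

By the Schur test, the squared norm is at most $\lambda$. The best predictor of $\phi_g(\xi)$ from the data and $u'$ is $\phi_{\bar g}(\xi)$. Its mean squared error is

$$
1-\mathrm E\|\phi_{\bar g}\|_{L^2}^2\ge1-\lambda T/\sigma^2\ge3/4 .
$$

Together with (15), every estimator has root-mean-square error at least $\kappa(\sqrt3/2-1/4)\ge\kappa/2$ at each time $t\ge3W$. These times make up at least half of the horizon, because $T\ge n\ge6W$. The risk averaged over $g$ is therefore at least $\kappa^2/8=2^{-15}/k$. ∎

**Theorem 10(c).** For the upper bound, apply part (a) with $k=\lceil6/\varepsilon\rceil$. The risk is at most $\varepsilon$ for all $T\ge(8/\varepsilon)(2Cn\varepsilon)^k$.

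For the lower bound, take $k=\lfloor2^{-16}/\varepsilon\rfloor$ and $T=\lfloor\frac14(n/(7k))^k\rfloor$. If $\varepsilon_0$ is small enough, then $k\ge3$ and $n\ge n_0$. Moreover $n/(7k)\ge2^{13}n\varepsilon\ge2^{13}$, which gives $T\ge n$. By part (b), the minimax risk at this horizon is at least $2\varepsilon$. Thus $T^*>T$, and $\log T$ is at least a constant multiple of $\varepsilon^{-1}\log(2n\varepsilon)$. ∎
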